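# Near-Optimal Image Segmentation in Linear Time and Sublinear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the segmentation of a square or cubic image into regions that minimise intra-region variability plus a multiple of the frontier length. This is the piecewise-constant Mumford–Shah, or Potts, criterion. For every fixed $\varepsilon>0$ and number of colour channels, we give a randomised algorithm which, with probability at least $1/2$, comes within a factor $1+\varepsilon$ of the global optimum. The factor is paid on the frontier term only. The algorithm performs a linear number of arithmetic operations, and its working memory is an arbitrarily small fixed power of the image size. Colours are real vectors, and the number and shapes of the regions are unrestricted. A similar guarantee holds for every nearest-neighbour energy with a fixed number of labels and bounded pair costs. In the distribution-free image model of Fiorio and Nock, a suitable penalty yields a frontier that is, with high probability, at most $1+O(\varepsilon)$ times as long as the true one. The constants are very large, and the results are theoretical.

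## 1 Introduction

Region merging segments an image by assembling pixels into larger and larger connected sets. Fiorio and Nock [7] asked for a merging algorithm that is both reliable and of optimal complexity. Their algorithm compares the increase of intra-region variability with a threshold, and runs in linear time and space. Its decisions are local and final, and nothing is proved about the partition they produce. The later guarantees of Nock and Nielsen [15] assume that the tests are made in an ideal order. This leaves a basic question: how close to the *best* segmentation can one get in linear time?

The standard measure of a segmentation adds its variability to a multiple of its frontier length [14]. Merging heuristics for this criterion are fast [11], but have no known approximation ratio. Quadtree methods such as [5] are exact only within a restricted family of partitions. For a finite set of labels, graph cuts [4] and linear programming [10] achieve ratio 2 in polynomial time, and Fan and Guan [6] adapt the first method to real values. We know of no published improvement on pixel grids for an unbounded number of labels. Cutting the grid into blocks of constant size gives an error of $\varepsilon$ per pixel [2], but such an error allows a homogeneous image to be split into linearly many regions.

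We show that linear time suffices for ratio $1+\varepsilon$, in dimensions two and three, with an error proportional to the frontier length alone. The algorithm merges cells bottom-up, keeping several candidate solutions in each cell.

The random hierarchy of cells, and the removal of crowded interfaces, come from the approximation schemes of Arora [1] and Mitchell [13] for Euclidean tours. A linear-time scheme for tours is given in [3]. Segmentation raises two further difficulties.

- A real colour must be rounded without any loss in the parts of the image that have no frontier. We achieve this by a variance analysis around trimmed means, computed recursively in the spirit of [16].
- In a volume, regions cross the interface between two cells along curves, and these curves need very short descriptions. We obtain them by repeated straightening, using the Pythagorean estimate behind Jones's theorem [9].

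Section 2 gives the model and the theorems. Section 3 develops the variance analysis, and Section 4 the descriptions of frontiers. Section 5 presents the algorithm and proves the theorems. Section 6 returns to the statistical model of [7].

## 2 A model for optimal segmentation in $I$

Let $I=\{1,\dots,N\}^d$, where $N\ge2$ and $d\in\{2,3\}$. An *edge* joins two pixels at distance one. Pixel $p$ has an observed colour $y_p\in\mathbb R^r$, with $r=1$ for grey levels and $r=3$ for RGB.

**Definition 1** *The frontier $\partial u$ of a map $u$ on the pixels is the set of edges $\{p,q\}$ with $u(p)\ne u(q)$. For $u:I\to\mathbb R^r$ and $\lambda>0$, its cost is*
$$E_\lambda(u)=\sum_p\|y_p-u(p)\|^2+\lambda|\partial u|.$$

The regions of $u$ are the connected components of its level sets. When each region receives its mean colour, the first term is the intra-region variability of [7], up to normalisation.

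Arithmetic operations, comparisons, integer parts and square roots on real registers have unit cost. The input is read-only, and the output is write-only and addressed by pixel. The only randomness consists of $d$ uniform integers.

**Theorem 1** *Fix $r$ and $\varepsilon,\gamma\in(0,1)$. There is an algorithm which, given $y$ and $\lambda$, uses $O(|I|)$ operations and $O(|I|^\gamma)$ working registers, and with probability at least $1/2$ returns $u$ such that*
$$E_\lambda(u)\le E_\lambda(v)+\varepsilon\lambda|\partial v|\qquad\text{for all }v:I\to\mathbb R^r. \tag{1}$$
*In particular $E_\lambda(u)\le(1+\varepsilon)\min E_\lambda$. The implied constants do not depend on $y$ or $\lambda$.*

**Theorem 2** *Fix $\varepsilon,\gamma\in(0,1)$ and a finite set of labels. Let*
$$E(u)=\sum_p D_p(u(p))+\sum_{\{p,q\}}V_{pq}(u(p),u(q)),$$
*where the second sum is over edges, the $D_p$ are arbitrary real functions, and the $V_{pq}$ are arbitrary functions with values in $[0,W]$. With the same orders of complexity and the same probability, one can find a labelling $u$ such that*
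$$E(u)\le E(v)+\varepsilon W|\partial v|\qquad\text{for all labellings }v.$$

If the $D_p$ are nonnegative and unequal adjacent labels always cost at least $w>0$, Theorem 2 gives ratio $1+\varepsilon W/w$. This covers truncated linear and truncated quadratic penalties, and contrast-dependent weights of bounded ratio. In both theorems, $t$ runs reduce the failure probability to $2^{-t}$.

**Conventions.** Reflect the image along each axis to obtain a torus of side $M=2N$, made of $2^d$ copies of $I$. Reflecting a map multiplies its cost and its frontier by $2^d$. It will therefore be enough to work on the torus and keep the best copy.

For Theorem 1, rescale colours so that $\lambda=1$. Throughout its proof, $v$ is a fixed minimiser of $E_{1+\varepsilon}$ on the torus. One exists because there are finitely many partitions. We use a parameter $\delta\in(0,1/32]$ and put
$$\delta_j=\delta/(j+2)^2\qquad(j\ge-1).$$
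The letter $C$ denotes constants that depend only on $r$.

## 3 A variance analysis on cells

Let $B=2^{18}$. Choose $J\ge0$ with $1\le M/B^J<B$, and put $s_j=M/B^{J-j}$ for $0\le j\le J$. Draw an independent uniform shift $a\in\mathbb Z/M\mathbb Z$ for each axis. The *cuts of level $j$* on that axis lie just before the coordinates $a+\lfloor ks_j\rfloor$, for integer $k$. A given gap between consecutive coordinates is such a cut with probability $1/s_j$.

These cuts divide the torus into *cells* of level $j$ and scale $s_j$, whose sides lie in $[s_j/2,2s_j]$. A cell of level $j\ge1$ has $B^d$ children. The children of a cell of level 0 are its pixels, which have level $-1$ and scale $s_{-1}=1$. The root is the torus cut open.

A *port* of a cell $X$ is a pair consisting of a pixel of $X$ and an edge at that pixel crossing a face of $X$. A cell of scale $s$ has at most $24s^{d-1}$ ports. The other edges at pixels of $X$ are *inner*. Let $b(X)$ be the number of inner edges in $\partial v$, and let $z(X)$ be a most frequent value of $v$ in $X$.

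**Lemma 1** *Let $X$ have scale $s$. In $X$, and on each of its faces, the proportion of pixels with $v(p)\ne z(X)$ is at most $8b(X)/s^{d-1}$.*

**Proof:** Take $p$ uniform in $X$ or on the face, and take $q$ independent and uniform in $X$. Walk from $p$ to $q$ one coordinate at a time, starting with the coordinate normal to the face if there is one. During each leg the other coordinates are independent and uniform. So a given edge is used with probability at most $4/s^{d-1}$, and $\Pr[v(p)\ne v(q)]\le4b(X)/s^{d-1}$.

Any value other than $z(X)$ occupies at most half of $X$. Hence $\Pr[v(p)\ne v(q)]\ge\frac12\Pr[v(p)\ne z(X)]$. $\square$

**Definition 2** *Put $\kappa=(4B)^{-3}/32$. A cell $X$ of scale $s$ is quiet if $b(X)\le\kappa s^{d-1}$.*

Pixels are quiet. Each child occupies at least a f-raction $(4B)^{-3}$ of its parent. By Lemma 1, every child $X'$ of a quiet cell $X$ therefore has $z(X')=z(X)$. In particular, $v$ is constant on a quiet cell of level 0.

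The algorithm does not know which cells are quiet. It can nevertheless locate their colours.

**Definition 3** *Put $A=64$. The trimmed mean $m(X)$ is computed separately in each channel.*

- *For a pixel, $m(p)=\tilde m(p)=y_p$.*
- *If $X$ has level $j\ge1$, take a median of the values $m(X')$ of its children. Let $\tilde m(X')$ equal $m(X')$ if this is within $2A/\sqrt{s_{j-1}}$ of the median, and equal the median otherwise.*
- *At every level $j\ge0$, set $m(X)=\sum_{X'}|X'|\,\tilde m(X')/|X|$, the sum being over the children.*

**Lemma 2** *If $X$ is quiet and has scale $s$, then $\|m(X)-z(X)\|_\infty\le A/\sqrt s$. If moreover $X$ has level $j\ge1$, then $\tilde m(X')=m(X')$ for its quiet children, and $\|\tilde m(X')-z(X)\|_\infty\le3A/\sqrt{s_{j-1}}$ for all its children.*

**Proof:** Suppose that $v=z$ on a set $S$, and that $\operatorname{per}(S)$ edges leave $S$. Giving $S$ its mean colour cannot decrease $E_{1+\varepsilon}(v)$. Hence
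$$\Big\|\sum_{p\in S}(y_p-z)\Big\|^2\le2|S|\operatorname{per}(S). \tag{2}$$

We use induction on the level $j$, and write $z=z(X)$. If $j\ge1$, at most $B^{d-1}$ of the $B^d$ children are not quiet. The median is then within $A/\sqrt{s_{j-1}}$ of $z$, which gives the assertions on $\tilde m$.

Descend from $X$, stopping at pixels and at cells that are not quiet. Let $X_1,X_2,\dots$ be the cells of the second kind, with scales $\sigma_i\le s/B$. There are none if $j\le0$. They are disjoint, so
$$\sum_i\sigma_i^{d-1}\le b(X)/\kappa\le s^{d-1}.$$
On the remainder $S$ of $X$ we have $v=z$, and $\operatorname{per}(S)\le48s^{d-1}$. Unfolding Definition 3 gives
$$|X|\,(m(X)-z)=\sum_{p\in S}(y_p-z)+\sum_i|X_i|\,(\tilde m(X_i)-z).$$
Using (2), $|X|\ge s^d/8$ and $|X_i|\le8\sigma_i^d$, we obtain
$$\|m(X)-z\|_\infty\le\sqrt{\frac{768}{s}}+\frac{192A}{s^d}\sum_i\sigma_i^{d-1/2}\le\frac{28+192A/\sqrt B}{\sqrt s}\le\frac A{\sqrt s}.\qquad\square$$

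We shall also use the classical decomposition of variance. For every colour $z$,
$$\sum_{X'}|X'|\,\|\tilde m(X')-z\|^2-|X|\,\|m(X)-z\|^2=\sum_{X'}|X'|\,\|\tilde m(X')-m(X)\|^2. \tag{3}$$
The right side does not depend on $z$. For two sets and no trimming, it is the merging statistic of [7], up to normalisation.

## 4 Short descriptions of frontiers

A *slice* is a set of pixels with one coordinate fixed. The cuts of level $j$ on the other axes divide it into *windows*. Each face of a cell is a window. Put
$$k_j=\lceil2/\delta\rceil+2\quad(d=2),\qquad k_j=\lceil36\,\delta^{-2}(j+2)^{2/3}\rceil+1\quad(d=3),$$
and $\beta_j=k_j\log(1/\delta_j)$. The essential property is that $\beta_j=o(j)$.

A *pattern* on a window of level $j$ gives each pixel either an index in $\{1,\dots,k_j\}$ or a blank.

**Lemma 3** *Each window of level $j\ge0$ has a catalogue of at most $e^{C\beta_j}$ patterns, independent of the image. Listing their descriptions, or evaluating one at a pixel, takes at most $e^{C\beta_j}$ operations. The catalogues have the following property.*

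*Let $w$ be any map on a slice, with $t$ frontier edges in that slice. In every window, one can choose a pattern from the catalogue and assign values of $w$ to its indices so that*
$$\sum_{j=0}^Je_j/s_j\le C\delta t.$$
*Here $e_j$ is the number of pixels that the patterns of level $j$ leave blank or give a value different from $w$.*

**Proof:** If $t=0$, constant patterns suffice. Assume $t>0$.

*The case $d=2$.* The slice is a cycle made of $t$ constant runs. At level $j$, blank out the runs shorter than $\delta s_j$. A window meets at most $k_j$ of the others. Round down their endpoints inside the window to multiples of $\max(1,\lfloor\delta_js_j\rfloor)$, measured from its start. Each endpoint then has $O(1/\delta_j)$ possible positions, which defines the catalogue.

A run of length $\ell$ is blanked only when $s_j>\ell/\delta$. Blanking it thus adds at most $2\delta$ to the sum. Rounding adds at most $2t\sum_j\delta_j$ in all.

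*The case $d=3$.* Regard the slice as a flat torus, with pixels as unit squares, and ignore null sets. For a finite family $T=(T_z)$ of polygonal sets indexed by the values of $w$, write
$$L(T)=\sum_z\operatorname{perimeter}(T_z),\qquad\|T-T'\|=\sum_z\operatorname{area}(T_z\triangle T'_z).$$
Let $T^{-1}$ be the family of level sets of $w$, so that $L(T^{-1})=2t$. We construct families $T^0,\dots,T^J$ of disjoint sets, with nonincreasing $L$. Step $j$ has three parts. Write $s=s_j$ and $\rho=\rho_j=\delta s/(j+2)^{2/3}$.

*Clearing.* Whenever the interior of a window contains more than $s/\delta$ of the length counted by $L$, remove that window from every set. As the sets are disjoint, this creates at most $8s$ of new length. So $L$ drops by at least $s/(2\delta)$, while the family moves by at most $4s^2$. The distance moved is thus at most $8\delta s$ times the drop in $L$. After clearing, every closed window contains length at most $s/\delta+16s\le2s/\delta$.

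*Straightening.* Decompose the boundary of each set into closed curves. Cut a curve of length $\ell$ into $\lceil\ell/\rho\rceil$ equal arcs, and replace each arc by its chord. Precisely, take the symmetric difference of the set with the interior, modulo 2, of the loop formed by the arc and the chord. These loops are small enough to lift to the plane. Curves of length at most $\rho$ disappear, and all other arcs have length at least $\rho/2$. Call the resulting family $U^j$.

An arc of length $a$ whose chord has length $a-g$ lies in an ellipse with semi-axes $a/2$ and at most $\frac12\sqrt{2ag}$. Its loop therefore encloses area at most $2\rho\sqrt{ag}$. Let $G$ be the sum of the gains $g$. Straightening lowers $L$ by at least $G$. By Cauchy–Schwarz, it moves the family by at most $2\rho\sqrt{2tG}$.

*Separating.* Obtain $T^j$ from $U^j$ by deleting from all sets the points that lie in two or more. On indicator vectors, this fixes vectors of weight at most one and sends the others to zero. This map is 1-Lipschitz for the Hamming distance, as one checks on pairs at distance one. It therefore increases neither $L$ nor the distance to any family of disjoint sets.

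Put $\Delta_j=L(T^{j-1})-L(T^j)$, so that $\sum_j\Delta_j\le2t$. Both $U^j$ and $T^j$ are within distance
$$H_j=8\delta s_j\Delta_j+2\rho_j\sqrt{2t\Delta_j}$$
of $T^{j-1}$. A second use of Cauchy–Schwarz gives
$$\sum_j\frac{H_j}{s_j}\le16\delta t+4\delta t\Big(\sum_{j\ge0}(j+2)^{-4/3}\Big)^{1/2}\le C\delta t. \tag{4}$$

We now derive the patterns of level $j$ from $U^j$. This does not affect the later steps. Let $h=M/\lceil M/(\delta_js_j)\rceil$, so that $h\le\rho$. Move the endpoints of the chords to the nearest points of the lattice $h\mathbb Z^2$, again changing the sets modulo 2. There are at most $4t/\rho$ chords, and each sweeps area at most $6\rho h$. The rounded family $\widetilde U^j$ is thus within $24t\delta_js_j$ of $U^j$.

Give a pixel the value $z$ if $\widetilde U^j_z$ is the only set covering more than half of it, and leave it blank otherwise. A wrong or blank pixel contributes at least $1/2$ to $\|\widetilde U^j-T^{-1}\|$. Hence
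$$e_j\le2\sum_{i\le j}H_i+48t\delta_js_j.$$
Since the scales grow geometrically, (4) gives the required error bound.

It remains to count the patterns. Lift the slice periodically to the plane, and fix a window $F$. A rounded chord meeting $F$ comes from an arc within distance $2\rho$ of $F$. That arc lies in the union of $F$ and its eight neighbours. The number of such chords is therefore at most
$$\frac{18s/\delta}{\rho/2}\le k_j-1.$$
Each endpoint has $O(\delta_j^{-2})$ possible positions. The part of a set inside $F$ is determined by its chords meeting $F$ and one bit for complementation. A set with no such chord covers all of $F$ or none of it, and if two sets cover $F$ the pattern is blank.

So the pattern is described by at most $k_j$ indexed segments and $k_j$ bits. There are at most $e^{C\beta_j}$ such descriptions. Each can be evaluated at a pixel by constructing the arrangement of its segments. $\square$

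## 5 The merging algorithm and its complexities

Let $\eta_j$ be the largest power of two not exceeding $\delta_j/\sqrt{s_j}$. A *box* of level $j$ is a half-open dyadic cube of side $\eta_j$ in colour space. Boxes are nested, and they shrink as the level increases.

Let $i(j)$ be the largest level $i$ with $s_i\le\delta_js_j$, or $-1$ if there is none. A box of level $j$ is *admissible* for a cell $X$ of that level if its $\ell^\infty$ distance to $m(X')$ is at most $A/\sqrt{s_i}$, for some cell $X'\subseteq X$ of level $i\ge i(j)$. Since $s_{i(j)}\ge\delta_js_j/B$, there are at most $C\delta_j^{-C}$ admissible boxes.

**Definition 4** *A state of a cell $X$ of level $j\ge0$ consists of:*

- *at most $2dk_j+1$ symbols, each with an admissible box, one of which may be marked as main;*
- *for each face, a pattern from its catalogue and a map sending each index to a symbol or a blank.*

*Each port thus carries a symbol or a blank. A state of a pixel has a single symbol, which has an admissible box, is main, and is carried by all its ports.*

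A symbol stands for a colour that is not yet known exactly. Once colours are given to the symbols, put $\Phi(X)=|X|\,\|m(X)-z\|^2$ if $X$ has a main symbol of colour $z$. Put $\Phi(X)=0$ if it has no main symbol.

**Definition 5** *A merge at $X$ consists of states for $X$ and its children, and an equivalence relation on all their symbols. Each class contains at most one symbol of $X$. The children's symbols in a class have the same box, and this box contains that of the symbol of $X$, if there is one. The price of the merge is the sum of three terms:*

1. *The maximum of $\Gamma_X=\sum_{X'}\Phi(X')-\Phi(X)$, where $X'$ ranges over the children and each class takes a colour in the closure of its smallest box.*
2. *One unit for each port of $X$, unless it carries equivalent symbols in $X$ and in the child to which it belongs.*
3. *One unit for each inner edge of $X$ between two children, unless its two ports carry equivalent symbols.*

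The first term is a maximum of a sum of univariate quadratics over intervals, so it is explicit.

A *plan* chooses a state for every cell and a corresponding merge at every cell other than a pixel. Its price is the sum of the prices of the merges, plus a closing price at the root. The closing price is the minimum of $\Phi$ over the closed box of the main symbol, or zero if there is none, plus one unit for each wrap-around edge whose ports do not carry the same symbol.

The algorithm finds a cheapest plan by dynamic programming. For each state of a cell, it stores the least total price of the merges in that cell.

**Lemma 4** *Every plan yields a map $u$ with $E_1(u)$ at most its price.*

**Proof:** Give the root's symbols colours in their closed boxes, using the minimiser for the main symbol. Then descend. A class containing a symbol of the parent inherits its colour, and any other class takes a point of its box. Let $u(p)$ be the colour of the symbol of pixel $p$. Telescoping gives
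$$\sum_p\|y_p-u(p)\|^2=\Phi(\text{root})+\sum_X\Gamma_X, \tag{5}$$
and each term on the right is covered by the price.

Every unit charge belongs to one edge. If an edge is never charged, its two pixels are linked by a chain of equivalent symbols, so they have the same colour. The unit charges therefore cover $|\partial u|$. $\square$

**Lemma 5** *Some plan has price at most $E_1(v)+Z$, where $Z\ge0$ depends on the shifts and $\mathbf E(Z)\le C\delta|\partial v|$.*

**Proof:** Apply Lemma 3 to the restriction of $v$ to each slice. On the faces of a cell $X$, use the resulting patterns, but blank out every colour whose box is not admissible for $X$. Create one symbol for each remaining colour. If $X$ is quiet, include $z(X)$ and mark it as main. Its box is admissible by Lemma 2. Declare two symbols equivalent when they stand for the same colour. This is a plan.

*Colour errors.* With the true colours, (5) holds for $v$. We bound the excess of the maximum of $\Gamma_X$ over its true value, for $X$ of level $j$.

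Suppose that $X$ is quiet. All main symbols in the merge then lie in one class, of variable colour $z$. By (3) and Lemma 2,
$$\Gamma_X=\text{constant}-\sum_{X'\text{ not quiet}}|X'|\,\|\tilde m(X')-z\|^2.$$
The excess is thus zero if all children are quiet.

If $X$ is not quiet, then $\Gamma_X$ is the sum of $\Phi(X')$ over the quiet children.

In both cases there are at most $B^d$ variable terms. By Lemma 2, the centre of each is within $3A/\sqrt{s_{j-1}}$ of the true colour. That colour moves by at most $\eta_{j-1}$ in each channel. The excess is therefore at most $C\delta_{j-1}s_{j-1}^{d-1}$.

The excess can be nonzero only if $X$ or one of its children is not quiet, and then $b(X)>\kappa s_{j-1}^{d-1}$. So it is always at most $C\delta_{j-1}b(X)$. Summing over cells and levels gives at most $C\delta|\partial v|$.

*Frontier errors.* Call a port of a cell *wrong* unless it carries the symbol of its pixel's colour in $v$. A port of a given cell takes part in at most two comparisons. Among the comparisons that involve no wrong port, only those across an edge of $\partial v$ are charged, and there is at most one for each edge. So the unit charges total at most $|\partial v|$ plus twice the number of wrong ports, counted over all cells.

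A port may be wrong because of its pattern. A slice serves as faces of level $j$ an expected $2/s_j$ times. This depends only on the shift normal to it, which is independent of its windows. Each edge lies in $d-1$ slices. By Lemma 3, the expected number of these wrong ports is at most $C\delta|\partial v|$.

A port of level $j$ may also be wrong because its colour is not admissible. Put $i=i(j)$. If $i=-1$ this cannot happen, by Lemma 2 applied to pixels. Otherwise, let $X'$ be the cell of level $i$ containing the port's pixel $p$. By Lemma 2, either $X'$ is not quiet or $v(p)\ne z(X')$. By Definition 2 in the first case and Lemma 1 in the second, $X'$ accounts for at most $Cb(X')$ such ports.

The cell $X'$ touches a cut of level $j$. A given edge is within distance $2s_i$ of such a cut with probability at most $Cs_i/s_j\le C\delta_j$. Summing over edges of $\partial v$ and over levels again gives an expectation of at most $C\delta|\partial v|$. $\square$

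**Proof of Theorem 1:** Take $\delta$ to be a small enough constant multiple of $\varepsilon$. By Lemmas 4 and 5 and Markov's inequality, with probability at least $1/2$ the cheapest plan has price at most $E_{1+\varepsilon}(v)$.

The cost of each copy of $I$ is bounded by its squared error plus the charges on its edges. These $2^d$ bounds sum to at most the price. Return the copy with the least bound. Since $E_{1+\varepsilon}(v)$ is at most $2^d$ times the minimum of $E_{1+\varepsilon}$ on $I$, we obtain (1). The same bound selects among repeated runs.

*Time.* At a cell of level $j$ there are at most $e^{C\beta_j}$ merges, counting patterns, boxes and equivalence relations. Pricing a merge requires visiting only the ports of the children. The cell thus costs $s_j^{d-1}e^{C\beta_j}$ operations. There are $M^d/s_j^d$ such cells, so the total is
$$O\Big(|I|\sum_{j\ge0}B^{-j}e^{C\beta_j}\Big).$$
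The series converges because $\beta_j=o(j)$.

*Space.* Process the cells depth first. A cell of level $j$ passes to its parent its table and the trimmed means of its subcells of level at least $i(j)$. These suffice because $i(j)$ is nondecreasing. As $J=O(\log|I|)$, this uses $|I|^{o(1)}$ registers.

To recover $u$, keep the tables of the top $\max(1,\lfloor\gamma J/2\rfloor)$ levels, which occupy $|I|^{\gamma/2+o(1)}$ registers. Decode the states and colours through those levels. Then repeat inside each cell reached, one cell at a time, recomputing its tables and keeping the same number of levels. The recursion has depth $O(1/\gamma)$, and each depth costs $O(|I|)$ operations in all. One decoding selects the copy, and a second writes it. $\square$

**Proof of Theorem 2:** Reflect the costs, giving cost zero to the edges between copies. Let $v$ minimise $E(v)+\varepsilon W|\partial v|$ on the torus. Use the labels themselves as symbols, without boxes or trimmed means, and set the prices as follows.

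- A pixel with label $a$ pays $D_p(a)$.
- A port pays $W$ unless it carries the same label in the parent and in the child.
- An edge between two children, or a wrap-around edge, pays $V_{pq}(a,b)$ if its ports carry labels $a$ and $b$. It pays $W$ if one of them is blank.

The labelling read off the pixels has energy at most the price. Indeed, each edge either incurs a charge $W$ or pays its true cost. Conversely, the plan built from Lemma 3 has price at most $E(v)$ plus $2W$ times the number of wrong ports. The expectation of that number is at most $C\delta|\partial v|$. The rest of the proof is unchanged, with the complexity constants depending also on the number of labels. $\square$

In both theorems, the factor in the running time that depends on $\varepsilon$ is $(2/\varepsilon)^{O(1/\varepsilon)}$ for $d=2$ and $\exp(O(\varepsilon^{-7}))$ for $d=3$. We do not know whether linear time is possible for $d\ge4$.

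## 6 Consequences for the ideal image $I^*$

In the model of [7], the grey levels $y_p$ are independent, and each is a sum of $Q$ independent variables with values in $[0,g/Q]$. Nothing else is assumed about their laws. The ideal segmentation is that of $\theta(p)=\mathbf E(y_p)$. We combine (1) with the usual argument for penalised least squares, as in [6].

**Corollary 1** *In this model, let $0<\varepsilon\le1/4$, $0<\alpha<1$ and*
$$\lambda=\frac{4g^2}{\varepsilon Q}\log\frac{30|I|}{\alpha}.$$
*With probability at least $1-\alpha$ over the image, every $u$ satisfying (1) has*
$$|\partial u|\le(1+6\varepsilon)|\partial\theta|\qquad\text{and}\qquad\sum_p(u(p)-\theta(p))^2\le\lambda(3|\partial\theta|+1).$$
*In particular, a homogeneous image is then returned as a single region.*

**Proof:** By Hoeffding's lemma [8], the coordinates of $\xi=y-\theta$ are sub-Gaussian with parameter $\sigma^2=g^2/(4Q)$. For a set of $f$ edges, let $\Pi$ be the orthogonal projection on the maps whose frontier lies in that set. This space has dimension at most $f+1$. A $\frac12$-net of its unit sphere gives
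$$\Pr\big[\|\Pi\xi\|^2>8\sigma^2x\big]\le5^{f+1}e^{-x}.$$
There are at most $(3|I|)^f$ such sets. Take $x=(f+1)\log(30|I|/\alpha)$ and sum over $f$. With probability at least $1-\alpha$, we have $2\|\Pi\xi\|^2\le\varepsilon\lambda(f+1)$ for every set of edges.

Applying this to $\partial u\cup\partial\theta$ gives
$$2\langle\xi,u-\theta\rangle\le\tfrac12\|u-\theta\|^2+\varepsilon\lambda(|\partial u|+|\partial\theta|+1).$$
Together with (1) for $v=\theta$, this yields
$$\tfrac12\|u-\theta\|^2+(1-\varepsilon)\lambda|\partial u|\le(1+2\varepsilon)\lambda|\partial\theta|+\varepsilon\lambda.$$
The bound on the squared error follows. If $\partial\theta$ is empty, then $|\partial u|\le1/3$, so $\partial u$ is empty. Otherwise,
$$|\partial u|\le\frac{1+3\varepsilon}{1-\varepsilon}|\partial\theta|\le(1+6\varepsilon)|\partial\theta|.\qquad\square$$
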